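# Detecting Changes in the Second Moment Structure of Dependent Sensor Locations: One-Sample Critical Values for the $K$-Sample Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sum of squares and pooled CUSUM tests of Mause and Steland (2020) are calibrated for $K$ independent high-dimensional time series. We ask which critical values are needed when the $K$ series are dependent in an unknown way. After a simple normalization, the answer is essentially the one-sample Kolmogorov quantile, with no constraint on the dimension or on $K$. At the 5% level, the smallest valid critical value lies in $[1.844,1.885]$ for the sum of squares test and in $[1.358,1.363]$ for the pooled test. If the cross-correlations are constant in time, the Kolmogorov quantile is exactly the smallest valid value at all levels below an absolute constant. This follows from an extremal inequality showing that perfect correlation is least favourable for averages of squared suprema of Brownian bridges.

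## 1. INTRODUCTION

We consider $K$ locations, each of which records a $d$-dimensional time series at its own sampling rate, and test whether the covariance matrix changes at any of them. Mause and Steland (2020) proposed two tests for this problem. Both start from one cumulated sum (CUSUM) process per location, computed from a bilinear form of the sample covariance matrix as in Steland and von Sachs (2017). The sum of squares (SSQ) test adds the $K$ squared maxima. The pooled test adds the processes and maximizes over $K$ separate time arguments.

Their theory requires independent locations, an assumption which they regard as hard to relax (see their Remark 3.1). Yet solar modules share the weather, and the six pressure sensors in their data example belong to one hydraulic rig. The effect can be severe: for large $K$, dependence can raise the type I error rates of the two tests to 38% and 83%. We therefore ask how large the critical values must be to protect against every cross-correlation.

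In panel change-point analysis, cross-sectional dependence is usually restricted by a model or estimated from the data, see Horváth and Hušková (2012), Jirak (2015), Cho (2016) and Wu (2026). Estimation requires joint access to the data streams, whereas the two statistics above need only a few summary numbers from each location.

Bounds that require no estimation are known in two situations. If only the marginal laws are used, averaging costs a fixed factor in the level, such as the factor $e$ for the geometric mean of $p$-values, see Rüschendorf (1982) and Vovk and Wang (2020). For averages of squared correlated standard normal variables, Székely and Bakirov (2003) showed that there is no cost at all, since perfect correlation is least favourable at levels up to about $0.215$. Their result rests on diagonalizing a quadratic form, which is not possible for sums of suprema. Comparison theorems of Anderson type, recently extended by Fogarty (2026), do not decide the question either, because two different correlation matrices are never comparable in the Loewner order.

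This article makes three contributions. First, we give explicit critical values that are valid for every jointly Gaussian family of bridges and are nearly optimal at the usual levels. Second, and this is the main result, we prove an exact inequality of Székely–Bakirov type for suprema of Brownian bridges. It holds beyond an absolute threshold, which we have not evaluated numerically. Third, we transfer both results to dependent sensor data, allowing $K$ and $d$ to grow at arbitrary rates.

Section 2 describes the model. Section 3 states the Gaussian inequalities, and Section 4 the resulting tests. Numerical values are given in Section 5. All proofs are collected in Section 6.

## 2. MODEL AND MAIN ASSUMPTIONS

We work under the null hypothesis of no change. Location $j\in\{1,\dots,K\}$ is sampled on $[0,T]$ at frequency $\omega_j\in[\omega_0,1]$, where $\omega_0>0$. Put $N_j=\lfloor\omega_jT\rfloor$ and $N=\sum_jN_j$. The observation $\mathbf Y_{j,i}\in\mathbb R^d$, taken at physical time $i/\omega_j$, has coordinates
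$$Y^{(\nu)}_{j,i}=\sum_{l\ge0}c^{(\nu)}_{j,l}\,\epsilon_{j,i-l}.$$
For weighting vectors $\mathbf v_j,\mathbf w_j\in\mathbb R^d$, let $\eta_{j,i}$ be the centered version of $(\mathbf v_j'\mathbf Y_{j,i})(\mathbf w_j'\mathbf Y_{j,i})$. For $t\in[0,1]$ define
$$\mathcal D_j(t)=\frac1{\sqrt{N_j}}\sum_{i=1}^{\lfloor tN_j\rfloor}\eta_{j,i},\qquad \Delta_j(t)=\mathcal D_j(t)-\frac{\lfloor tN_j\rfloor}{N_j}\mathcal D_j(1).$$
The centering cancels in $\Delta_j$, so this process is observable. The long-run variance is $\sigma_j^2=\lim_n n^{-1}\operatorname{Var}(\sum_{i=1}^n\eta_{j,i})$, and $\hat\sigma_j$ denotes an estimator of $\sigma_j$.

All these objects, including $K$ and $d$, may depend on $T$. The constants $\omega_0,C,c_0,\vartheta,p,L$ may not.

**(A1)** We have $|c^{(\nu)}_{j,l}|^2\le C(1+l)^{-3/2-\vartheta}$ with $\vartheta>0$, and $\|\mathbf v_j\|_{\ell_1},\|\mathbf w_j\|_{\ell_1}\le C$. For each $j$, the $\epsilon_{j,i}$ are i.i.d. and centered, with $E|\epsilon_{j,i}|^{2p}\le C$ for some $p>2$.

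**(A2)** For every $s$, the families $\{\epsilon_{j,i}:i/\omega_j\le s\}$ and $\{\epsilon_{j,i}:i/\omega_j>s+L\}$ are independent.

**(A3)** We have $\sigma_j,\hat\sigma_j\ge c_0>0$ and $\max_jE|\hat\sigma_j-\sigma_j|\to0$.

Assumption (A2) replaces independence of the locations. Innovations that are close in time may depend on each other arbitrarily across locations, and this dependence may vary over time. For $L_1$-consistent estimators of the long-run variance, see Mause and Steland (2020, Section 3.3). The lower bound on $\hat\sigma_j$ can be enforced by truncation.

For the exact result we also assume that the cross-correlations are stable.

**(A4)** For each $t\in[0,1]$,
$$\max_{j,k}\big|\operatorname{Cov}(\mathcal D_j(t),\mathcal D_k(t))-t\operatorname{Cov}(\mathcal D_j(1),\mathcal D_k(1))\big|\to0 .$$

## 3. INEQUALITIES FOR THE GAUSSIAN LIMITS

Write $\|\cdot\|$ for the supremum norm on $[0,1]$. For a standard Brownian bridge $B$ and $y>0$, let
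$$\Psi(y)=P(\|B\|^2>y)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2y}\le2e^{-2y}.\tag{3.1}$$
The Kolmogorov quantile $k_\alpha$ is defined by $\Psi(k_\alpha^2)=\alpha$.

A *Gaussian family of bridges* consists of jointly Gaussian standard Brownian bridges $X_1,\dots,X_K$. It has *constant correlations* if $EX_j(s)X_k(t)=\rho_{jk}(\min\{s,t\}-st)$. For weights $a_j>0$ summing to one, we study
$$S=\sum_{j=1}^Ka_j\|X_j\|^2,\qquad A=\sum_{j=1}^Ka_j\|X_j\|\le\sqrt S .$$

### 3.1. Explicit Bounds for Arbitrary Gaussian Families

Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. For $0<\alpha<1/2$ define $b_\alpha$ and $\beta=\beta(\alpha)$ by
$$E(Z\mid Z>b_\alpha)=\Phi^{-1}(1-\alpha),\qquad \beta=\bar\Phi(b_\alpha).\tag{3.2}$$
The expected shortfall $\operatorname{ES}_\beta(\zeta)=\inf_u\{u+E(\zeta-u)_+/\beta\}$ is the mean of the upper $\beta$-fraction of the law of $\zeta$.

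**Theorem 3.1.** *Let $\xi$ be a Gaussian element of a separable Banach space. Let $f_1,\dots,f_K$ be continuous convex functions with $E|f_j(\xi)|<\infty$. Then, for $0<\alpha<1/2$,*
$$P\Big(\sum_jf_j(\xi)>\sum_j\operatorname{ES}_\beta(f_j(\xi))\Big)\le\alpha .$$

Equality holds for a single non-degenerate linear function, so $\beta$ cannot be increased. The theorem combines two known ideas. One is the use of Ehrhard's inequality by which Kwapień (1994) compared medians and means. The other is the comparison of quantiles with expected shortfall by Li and Wang (2023), who studied the ratio $\beta/\alpha$ and its behaviour under convex transformations.

Put $u_\alpha=\{\frac12\log(2/\beta)\}^{1/2}$ and
$$c^Q_\alpha=u_\alpha^2+\frac12,\qquad c^V_\alpha=u_\alpha+\frac{\bar\Phi(2u_\alpha)}{2\varphi(2u_\alpha)}.\tag{3.3}$$
Both quantities are strictly decreasing in $\alpha$.

**Corollary 3.1.** *For every Gaussian family of bridges, all weights and $0<\alpha<1/2$,*
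$$P(S>c^Q_\alpha)\le\alpha,\qquad P(A>c^V_\alpha)\le\alpha .$$

### 3.2. The Least Favourable Correlation Matrix

For constant correlations, define the root mean square correlation
$$\bar\rho=\Big(\sum_{j,k}a_ja_k\rho_{jk}^2\Big)^{1/2}\le1 .$$

**Theorem 3.2.** *There is an absolute constant $y_0$ such that, for every $K$, all weights and every Gaussian family of bridges with constant correlations,*
$$P(A^2>y)\le P(S>y)\le\bar\rho\,\Psi(y),\qquad y\ge y_0 .$$
*In particular, for $y\ge y_0$ both probabilities have maximum $\Psi(y)$ over all correlation matrices. The maximum is attained if and only if $|\rho_{jk}|=1$ for all $j,k$.*

**Remark 3.1.** (i) A threshold is necessary. For independent bridges and equal weights, $S\to E\|B\|^2=\pi^2/12$ as $K\to\infty$. Hence $y_0\ge\pi^2/12$.

(ii) Convexity alone cannot give such a result. Let $f(x)=\max\{|x|,c\}$, and let $Z_1,Z_2$ be independent standard normal. Then $P(f(Z_1)+f(Z_2)>2c)>P(f(Z_1)>c)$, however large $c$ is. Our proof uses the cyclic symmetry of the bridge and its decomposition at the maximum.

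## 4. CHANGE-POINT TESTS

The SSQ and pooled statistics of Mause and Steland (2020) for unknown covariance matrices are
$$\breve Q_T=\sum_{j=1}^K\frac{\|\Delta_j\|^2}{\hat\sigma_j^2},\qquad \breve V_T=\sup_{\mathbf t\in[0,1]^K}\Big|\sum_{j=1}^K\sqrt{N_j/N}\,\Delta_j(t_j)\Big| .$$
We normalize them as
$$Q_T^*=\frac{\breve Q_T}K,\qquad V_T^*=\frac{\breve V_T}{\sum_j\hat\sigma_j\sqrt{N_j/N}} .$$

**Theorem 4.1.** *Assume (A1)–(A3), and let $K=K_T$ and $d=d_T$ be arbitrary.*

*(i) For $0<\alpha<1/2$,*
$$\limsup_{T\to\infty}P(Q_T^*>c_\alpha^Q)\le\alpha,\qquad \limsup_{T\to\infty}P(V_T^*>c_\alpha^V)\le\alpha .$$

*(ii) If (A4) also holds and $\alpha<\alpha_0:=\Psi(y_0)$, then*
$$\limsup_{T\to\infty}P(Q_T^*>k_\alpha^2)\le\alpha,\qquad \limsup_{T\to\infty}P(V_T^*>k_\alpha)\le\alpha .$$

*(iii) If all locations have the same data, weighting vectors and variance estimator, then $Q_T^*=(V_T^*)^2\to\|B\|^2$ in distribution. Thus critical values below $k_\alpha^2$ and $k_\alpha$ are not valid at level $\alpha$, whatever $K$ is.*

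Neither test requires simulation or an estimate of a cross-correlation.

## 5. NUMERICAL ILLUSTRATION

The table evaluates (3.1)–(3.3), with $c^Q_\alpha$ and $c^V_\alpha$ rounded upwards. By Theorem 4.1, the smallest valid critical values lie in $[k_\alpha^2,c_\alpha^Q]$ and $[k_\alpha,c_\alpha^V]$.

| $\alpha$ | $\beta$ | $k_\alpha^2$ | $c^Q_\alpha$ | $k_\alpha$ | $c^V_\alpha$ |
|---|---|---|---|---|---|
| 0.10 | 0.2456 | 1.498 | 1.549 | 1.224 | 1.231 |
| 0.05 | 0.1255 | 1.844 | 1.885 | 1.358 | 1.363 |
| 0.01 | 0.0258 | 2.649 | 2.676 | 1.628 | 1.630 |

The marginal laws alone give the bounds $\operatorname{ES}_\alpha$, which are $2.34$ and $1.52$ at the 5% level.

We have not shown that $\alpha_0>0.05$. However, part (i) implies that the 5% Kolmogorov values have asymptotic size at most 5.5% for the SSQ test and at most 5.2% for the pooled test.

By contrast, with equal weights the critical values computed under independence tend to $\pi^2/12$ for $Q^*_T$ and to $E\max B=\sqrt{\pi/8}$ for $V_T^*$, as $K\to\infty$. In the situation of part (iii), their sizes therefore tend to $\Psi(\pi^2/12)=0.383$ and $\Psi(\pi/8)=0.827$.

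For the hydraulic data, Mause and Steland (2020) have $K=6$ and compare $\breve Q_T$ with $7.08$. Under perfect correlation this rule has size $0.189$. The value $6c^Q_{0.05}\le11.31$ is valid under (A1)–(A3), and all five values of $\breve Q_T$ reported there exceed it. The price of this protection is that the tests are conservative when the locations are in fact independent.

## 6. PROOFS

We use the inequality of Ehrhard (1983); see Bogachev (1998, Section 4.2) for infinite dimensions. Let $\gamma$ be a Gaussian measure, let $F_0,F_1$ be closed convex sets of positive measure, and let $0<s<1$. Then every Borel set $F\supset(1-s)F_0+sF_1$ satisfies
$$\Phi^{-1}(\gamma(F))\ge(1-s)\Phi^{-1}(\gamma(F_0))+s\,\Phi^{-1}(\gamma(F_1)).$$
The following consequence is well known.

**Lemma 6.1.** *Let $f$ be continuous and convex, and let $\xi$ be Gaussian. Then $f(\xi)\overset d=g(Z)$ for a convex nondecreasing function $g$. If $P(f(\xi)>y)=\bar\Phi(z)$, then $g(z)\ge y$.*

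*Proof.* Put $g(z)=\inf\{x:P(f(\xi)\le x)\ge\Phi(z)\}$. Ehrhard's inequality, applied to the sublevel sets of $f$, shows that $g$ is convex and hence continuous. In the last assertion we have $g(z')>y$ for all $z'>z$. Now let $z'\downarrow z$. $\square$

*Proof of Theorem 3.1:*

Apply Lemma 6.1 to $f=\sum_jf_j$, and put $z=\Phi^{-1}(1-\alpha)$. By (3.2), Jensen's inequality and the subadditivity of expected shortfall,
$$g(z)\le E(g(Z)\mid Z>b_\alpha)=\operatorname{ES}_\beta(f(\xi))\le\sum_j\operatorname{ES}_\beta(f_j(\xi)).$$
Since $P(g(Z)>g(z))\le\alpha$, the claim follows. $\square$

*Proof of Corollary 3.1:*

Write $u=u_\alpha$, so that $\beta=2e^{-2u^2}$. By (3.1),
$$\operatorname{ES}_\beta(\|B\|^2)\le u^2+\frac1\beta\int_{u^2}^\infty2e^{-2y}dy=c_\alpha^Q,\qquad \operatorname{ES}_\beta(\|B\|)\le u+\frac1\beta\int_u^\infty2e^{-2x^2}dx=c^V_\alpha .$$
Now apply Theorem 3.1. $\square$

*Proof of Theorem 3.2:*

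All constants in this proof are absolute, and "large $y$" means that $y$ exceeds an absolute constant. By (3.1), $Ee^{\|B\|^2}\le3$. By Jensen's inequality, the same bound holds for every convex combination of variables distributed as $\|B\|^2$.

*Step 1: A bound away from perfect correlation.* We show that there is a constant $C_0$ such that, for large $y$,
$$P(S>y)\le(1+C_0/y)\,\bar\rho^{\,2}\,\Psi(y).\tag{6.1}$$

Put $u=y-1$ and $h(x)=(\|x\|^2-u)_+$. By (3.1), both $Eh(B)$ and $Eh(B)^2$ are at most $e^{-2u}$. Let $h_n$ be the projection of $h(B)$ onto the $n$th Wiener chaos. Since $h$ is even, $h_1=0$, and Mehler's formula gives
$$\operatorname{Cov}(h(X_j),h(X_k))=\sum_{n\ge2}\rho_{jk}^n\,Eh_n^2\le\rho_{jk}^2e^{-2u}.$$
Moreover, $S-u\le\sum_ja_jh(X_j)$. With $u'=u+e^{-2u}$ we obtain
$$E(S-u')_+^2\le\operatorname{Var}\Big(\sum_ja_jh(X_j)\Big)\le\bar\rho^{\,2}e^{-2u}.\tag{6.2}$$

Write $P(S>y)=\bar\Phi(z)$. This probability is at most $3e^{-y}$, so $z\ge\sqrt y$ for large $y$. For $k=0,1,2$ and $b\to\infty$,
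$$\mu_k:=E\big[(Z-b)^k\mathbf 1\{Z>b\}\big]=\varphi(b)\int_0^\infty x^ke^{-bx-x^2/2}dx=\frac{k!\,\varphi(b)}{b^{k+1}}\big(1+O(b^{-2})\big).$$
By continuity we can choose $b\in(z-1,z)$ with $b+\mu_2/\mu_1=z$. Then $z^2=b^2+4+O(z^{-2})$, and hence
$$\mu_1^2/\mu_2=\tfrac12e^2\,\bar\Phi(z)\big(1+O(1/y)\big).\tag{6.3}$$

Under the probability measure with density $(Z-b)_+/\mu_1$, the mean of $Z$ is $z$. Write $S\overset d=g(Z)$ as in Lemma 6.1. That lemma, Jensen's inequality, the Cauchy–Schwarz inequality and (6.2) give
$$y-u'\le g(z)-u'\le\frac{E[(g(Z)-u')(Z-b)_+]}{\mu_1}\le\frac{\bar\rho\,e^{-u}\sqrt{\mu_2}}{\mu_1}.$$
The left side equals $1-e^{-2u}$. Squaring and using (6.3) yields $\bar\Phi(z)\le2\bar\rho^{\,2}e^{-2y}(1+O(1/y))$. This proves (6.1).

*Step 2: Decomposition along the principal component.* Write $X_j=\mathbf u_j'\mathbf B$, where $\mathbf B$ is a standard $K$-dimensional bridge and $\mathbf u_j'\mathbf u_k=\rho_{jk}$. The matrix $\boldsymbol\Lambda=\sum_ja_j\mathbf u_j\mathbf u_j'$ satisfies $\operatorname{tr}\boldsymbol\Lambda=1$ and $\operatorname{tr}\boldsymbol\Lambda^2=\bar\rho^{\,2}$. Its largest eigenvalue $\lambda$ therefore satisfies $\bar\rho^{\,2}\le\lambda\le\bar\rho$. Put $\delta=\sqrt{1-\lambda}$.

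If $\bar\rho(1+C_0/y)\le1$, the asserted bound follows from (6.1). If $\delta=0$, it is trivial. We may therefore assume
$$0<\delta^2\le2C_0/y .\tag{6.4}$$

Let $\mathbf e$ be a unit eigenvector for $\lambda$, and put $X=\mathbf e'\mathbf B$ and $\rho_j=\mathbf u_j'\mathbf e$. Replacing $X_j$ by $-X_j$ changes neither $S$ nor $\boldsymbol\Lambda$, so we may assume $\rho_j\ge0$. Then
$$X_j=\rho_jX+R_j,\qquad \sum_ja_j\rho_j^2=\lambda,\qquad \sum_ja_j\rho_jR_j=0 .\tag{6.5}$$
The last identity follows from $\boldsymbol\Lambda\mathbf e=\lambda\mathbf e$. The family $(R_j)$ is independent of $X$, and $R_j\overset d=(1-\rho_j^2)^{1/2}B$. Thus
$$G=\delta^{-1}\Big(\sum_ja_j\|R_j\|^2\Big)^{1/2}$$
is independent of $X$ and satisfies $Ee^{G^2}\le3$.

Let $M=\max X$, attained at the almost surely unique time $\tau$. Put $M^-=-\min X$ and $\Gamma=M-M^-$. Define
$$U=\sum_ja_j\rho_j\big(\max X_j-X_j(\tau)\big),\qquad W(x)=\sum_ja_j\rho_j\big(2\|R_j\|-\rho_jx\big)_+ .$$
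Since $\max X_j-X_j(\tau)\le2\|R_j\|$ and $W$ is nonincreasing,
$$0\le U\le2\delta G,\qquad\int_0^\infty W(x)\,dx\le2\delta^2G^2,\qquad W(x)\le\delta^2G^2\ \text{ for }x\ge2.\tag{6.6}$$

On $\{\Gamma\ge0\}$ we have $\|X\|=M$. There, $r_j=\|X_j\|-\rho_jM$ satisfies $|r_j|\le\|R_j\|$ and
$$r_j=R_j(\tau)+\big(\max X_j-X_j(\tau)\big)+\big(-\min X_j-\max X_j\big)_+ .$$
The last term is at most $(2\|R_j\|-\rho_j\Gamma)_+$. We apply Minkowski's inequality to $S=\sum_ja_j(\rho_jM+r_j)^2$, and we also expand the square using (6.5). This gives, on $\{\Gamma\ge0\}$,
$$\sqrt S\le\sqrt\lambda\,M+\delta G,\qquad S\le\lambda M^2+2M\big(U+W(\Gamma)\big)+\delta^2G^2 .\tag{6.7}$$

*Step 3: A high maximum does not inflate $U$.* We claim that
$$EU\le\delta^2,\qquad P(U\ge v\mid M=x)\le2P(U\ge v)\quad\text{for }x\ge1,\ v\ge0.\tag{6.8}$$
The first bound follows from $EU=\sum_ja_j\rho_j(1-\rho_j)EM$ and $EM=\sqrt{\pi/8}<1$.

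For the second bound, consider the cyclic shift $\mathbf B\mapsto\mathbf B(\cdot+r\bmod1)-\mathbf B(r)$, familiar from Vervaat (1979). It preserves the law of $\mathbf B$, leaves $U$ unchanged, and replaces $\tau$ by $\tau-r\bmod1$. Averaging over $r$ shows that $U$ is independent of $\tau$.

Next we use the classical decomposition at the maximum, see Vincze (1957) and Pitman and Yor (1996):

- Given $\tau=s$, the variable $M^2/\{s(1-s)\}$ has the $\chi^2_3$ distribution.
- Given $(M,\tau)=(x,s)$, the path $M-X$, read backwards and forwards from $s$, consists of two independent three-dimensional Bessel bridges from $0$ to $x$.

Such a Bessel bridge is stochastically increasing in $x$. Indeed, run two of them in reversed time from $x<x'$ to $0$, and let them coalesce when they first meet. On the other hand,
$$\max X_j-X_j(\tau)=\max_r\big\{R_j(r)-R_j(\tau)-\rho_j(M-X(r))\big\}$$
is a nonincreasing function of the path $M-X$. Since $(R_j)$ is independent of $X$, the probability $P(U\ge v\mid M=x,\tau=s)$ is nonincreasing in $x$.

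Finally, $P(M\le1\mid\tau=s)\ge P(\chi_3^2\le4)>1/2$. Hence, for $x\ge1$,
$$P(U\ge v\mid M=x,\tau=s)\le P(U\ge v\mid M\le1,\tau=s)\le2P(U\ge v\mid\tau=s)=2P(U\ge v).$$
Integrating over the conditional law of $\tau$ given $M=x$ proves (6.8).

*Step 4: Exceedances not caused by the principal component.* Put $t=\sqrt y$, $t_1=t/\sqrt\lambda$ and $D=t_1-M$. For large $y$, (6.4) gives $\delta^2\le1/256$. In particular, $\lambda\ge1/2$ and $t\le t_1\le2t$. By the symmetry $\mathbf B\mapsto-\mathbf B$,
$$P(S>y)\le\Psi(y/\lambda)+2P(\mathcal E),\qquad\mathcal E=\{S>y,\ \Gamma\ge0,\ D\ge0\}.\tag{6.9}$$

On $\mathcal E$, the first inequality in (6.7) gives $D\le2\delta G$. We also have $y-\lambda M^2=\lambda D(t_1+M)$ and $t_1+M\ge\max\{2M,1\}$. The second inequality in (6.7) therefore gives
$$D\le2\big(U+W(\Gamma)+\delta^2G^2\big)\le6\max\{U,W(\Gamma),\delta^2G^2\}.$$
In view of (6.6), for large $y$ the event $\mathcal E$ is covered by
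$$\begin{aligned}
\mathcal E_0&=\{2\delta G>t/4\},\\
\mathcal E_1&=\{0\le D\le\min(6\delta^2G^2,\,2\delta G)\},\\
\mathcal E_2&=\{0\le D\le6W(\Gamma),\ 0\le\Gamma\le2,\ M\ge3t/4\},\\
\mathcal E_3&=\{0\le D\le6U,\ M\ge1\}.
\end{aligned}$$

For $\mathcal E_0$, Markov's inequality and $\delta^2\le1/256$ give
$$P(\mathcal E_0)\le3e^{-y/(64\delta^2)}\le3e^{-2y}e^{-y/(128\delta^2)}\le C\delta^2e^{-2y}.$$

For $\mathcal E_1$, recall that $M$ has density $4xe^{-2x^2}$. So the density of $D$ at $v\ge0$ is at most $8te^{-2y}e^{8tv}$. By (6.4), $t\delta$ is bounded. Conditioning on $G$ yields
$$P(\mathcal E_1)\le48\,t\delta^2e^{-2y}E\big[G^2e^{16t\delta G}\big]\le Ct\delta^2e^{-2y}.$$

For $\mathcal E_2$ we use the formula (Billingsley, 1999, Section 9)
$$P(M<x,M^-<x')=\sum_{k\in\mathbb Z}\Big(e^{-2k^2(x+x')^2}-e^{-2(x+k(x+x'))^2}\Big).$$
The terms $1$, $e^{-2x^2}$ and $e^{-2x'^2}$ disappear in the mixed derivative. The joint density is thus at most $C(x+x')^2e^{-2(x+x')^2}$ for $x+x'\ge1$. On $\mathcal E_2$ we have $M+M^-\ge3t/2-2$, so the density of $(M,\Gamma)$ is at most $e^{-2y}$ there, for large $y$. Conditioning on $(R_j)$ and using (6.6),
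$$P(\mathcal E_2)\le e^{-2y}\,E\int_0^26W(x)\,dx\le C\delta^2e^{-2y}.$$

For $\mathcal E_3$, (6.8) and the bound on the density of $D$ give
$$P(\mathcal E_3)\le16\,te^{-2y}\int_0^\infty e^{8tv}P(6U\ge v)\,dv\le96\,te^{-2y}E\big[Ue^{48tU}\big].$$
We use $e^x\le1+xe^x$, the Cauchy–Schwarz inequality, $U\le2\delta G$ and the boundedness of $t\delta$ to get
$$E\big[Ue^{48tU}\big]\le EU+48t\,(EU)^{1/2}\big(E[U^3e^{96tU}]\big)^{1/2}\le\delta^2+Ct\delta^{5/2}\le C\sqrt t\,\delta^2 .$$

Adding the four bounds, we obtain
$$P(\mathcal E)\le Cy^{3/4}\delta^2e^{-2y}.\tag{6.10}$$

*Step 5: Conclusion.* By (3.1), $-\Psi'(x)\ge e^{-2x}$ for large $x$. Also $y/\lambda\ge y+y\delta^2$ and $y\delta^2\le2C_0$. Therefore
$$\Psi(y)-\Psi(y/\lambda)\ge e^{-4C_0}\,y\,\delta^2e^{-2y}.$$
Together with (6.9) and (6.10), this gives
$$P(S>y)\le\Psi(y)-\big(e^{-4C_0}y-Cy^{3/4}\big)\delta^2e^{-2y}.$$
For large $y$ the bracket is at least $2$, and so
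$$P(S>y)\le(1-\delta^2)\Psi(y)=\lambda\Psi(y)\le\bar\rho\,\Psi(y).$$
Finally, $\bar\rho=1$ holds exactly when all $|\rho_{jk}|=1$, and in that case $A^2=S=\|X_1\|^2$. $\square$

The next lemma provides the Gaussian limits for finitely many locations.

**Lemma 6.2.** *Assume (A1)–(A3). Then $\sigma_j$ and $E\|\Delta_j\|^p$ are bounded uniformly in $j$ and $T$. Fix $n$, and let $j_1,\dots,j_n$ be indices that may depend on $T$. Every sequence $T\to\infty$ has a subsequence along which $(\Delta_{j_k}/\sigma_{j_k})_{k\le n}$ converges weakly to a Gaussian family of bridges. Under (A4), this family has constant correlations.*

*Proof.* The projections $\mathbf v_j'\mathbf Y_{j,i}$ and $\mathbf w_j'\mathbf Y_{j,i}$ are linear processes. Their coefficients $b_l,b_l'$ are bounded in absolute value by $C(1+l)^{-3/4-\vartheta/2}$, and this envelope belongs to $\ell_{4/3}$. Set $b_l=b'_l=0$ for $l<0$.

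A sum of $m$ consecutive $\eta_{j,i}$ is a centered quadratic form in the innovations, with coefficients $q_{rs}=\sum_ib_{i-r}b'_{i-s}$. Put $\gamma_b(k)=\sum_lb_lb_{l+k}$. The Cauchy–Schwarz and Young inequalities give
$$\sum_{r,s}q_{rs}^2=\sum_{i,i'}\gamma_b(i-i')\gamma_{b'}(i-i')\le m\|b\|^2_{\ell_{4/3}}\|b'\|^2_{\ell_{4/3}}.$$
By Whittle (1960), the $L_p$-norm of such a form is at most $C_p\|\epsilon_{j,0}\|_{L_{2p}}^2(\sum q_{rs}^2)^{1/2}$. Since $p>2$, an $L_p$-bound proportional to $\sqrt m$ for all block sums extends, up to a constant, to their maxima (Móricz, 1976). Thus
$$\Big\|\max_{m'\le m}\Big|\sum_{i=k+1}^{k+m'}\eta_{j,i}\Big|\Big\|_{L_p}\le C\sqrt m\,\|b\|_{\ell_{4/3}}\|b'\|_{\ell_{4/3}}.\tag{6.11}$$
This yields the moment bounds. It also shows that the $\mathcal D_j$ are asymptotically tight, with continuous limits.

Truncate $b$ and $b'$ at lag $\ell$. By bilinearity and (6.11), this changes $\mathcal D_j$ by a process whose supremum has $L_p$-norm at most $\varepsilon_\ell$, where $\varepsilon_\ell\to0$ uniformly in $j$ and $T$. The same argument shows that $\sigma_j$ exists and changes by at most $\varepsilon_\ell$.

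Group the truncated summands of the $n$ locations by unit intervals of physical time. By (A2) and $\omega_j\ge\omega_0$, the groups form a finitely dependent sequence whose range does not depend on $T$. Their $p$th moments are bounded, and the index $\lfloor tN_j\rfloor$ corresponds to time $tT+O(1)$. By the central limit theorem for finitely dependent arrays (Orey, 1958), all subsequential finite-dimensional limits of the truncated processes are centered Gaussian with independent increments. Letting $\ell\to\infty$ gives the same for the original processes.

Second moments converge by (6.11). Hence each component of a limit of $(\mathcal D_{j_k}/\sigma_{j_k})_k$ is a standard Brownian motion, and under (A4) the cross-covariances are linear in $t$. Passing to the bridges completes the proof. $\square$

*Proof of Theorem 4.1:*

We reduce to finitely many locations by random sampling, as in Maurey's empirical method (Pisier, 1981). Let $r\in\{1,2\}$ and $\zeta_j=(\|\Delta_j\|/\sigma_j)^r$. Put $S_T=\sum_ja_j\zeta_j$, with deterministic weights that may depend on $T$. By Lemma 6.2, the $\zeta_j$ are uniformly integrable.

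Draw i.i.d. indices $J_1,\dots,J_n$ with law $(a_j)$, independently of the data. Truncation at $n^{1/4}$ gives
$$E\Big|S_T-\frac1n\sum_{k=1}^n\zeta_{J_k}\Big|\le\kappa_n:=n^{-1/4}+2\sup_{j,T}E\big[\zeta_j\mathbf 1\{\zeta_j>n^{1/4}\}\big]\to0 .$$
For each $T$, some deterministic indices $j_1,\dots,j_n$ satisfy the same bound. For $c'<c$, Markov's inequality and Lemma 6.2 now yield
$$\limsup_{T\to\infty}P(S_T>c)\le\sup P\Big(\frac1n\sum_{k=1}^n\|X_k\|^r>c'\Big)+\frac{2\kappa_n}{c-c'} .\tag{6.12}$$
The supremum runs over all Gaussian families of bridges. Under (A4), it may be restricted to those with constant correlations.

For the SSQ test, take $r=2$ and $a_j=1/K$. By (A3), the factors $\sigma_j^2/\hat\sigma_j^2-1$ are bounded and tend to zero in probability, uniformly in $j$. Uniform integrability then gives $E|Q_T^*-S_T|\to0$.

For the pooled test, take $r=1$ and $a_j\propto\sigma_j\sqrt{N_j}$. The triangle inequality and (A3) give
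$$V_T^*\le S_T\,\frac{\sum_j\sigma_j\sqrt{N_j}}{\sum_j\hat\sigma_j\sqrt{N_j}}=S_T+o_P(1).$$

Let $\alpha'>\alpha$. Take for $c'$ the critical value at level $\alpha'$, and choose $c$ strictly between $c'$ and the critical value at level $\alpha$. The supremum in (6.12) is then at most $\alpha'$. This follows from Corollary 3.1 in case (i), and from Theorem 3.2 in case (ii) provided $\alpha'<\alpha_0$. Letting $n\to\infty$ and then $\alpha'\downarrow\alpha$ proves (i) and (ii).

In the situation of (iii), $Q_T^*=(V_T^*)^2=\|\Delta_1\|^2/\hat\sigma_1^2$. The claim follows from Lemma 6.2 with $n=1$ and (A3). $\square$
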